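# The Gap Between Sketching and Embedding for General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric that embeds into squared-$\ell_2$ with distortion $D$ has constant-size sketches that estimate distances within factor $O(D)$. Andoni and Krauthgamer (2008) proved a partial converse and suspected that the full converse is false. This leaves a quantitative question: **by how much can constant-size sketches beat the best embedding into squared-$\ell_2$?**

We show that for $n$-point metrics the answer is a factor of $\Theta(\log\log n)$. We construct metrics that have sketches of constant size and constant approximation, yet require distortion $\Omega(\log\log n)$, even for asymmetric embeddings. Conversely, $s$-bit one-way protocols with approximation $\alpha$ at every threshold yield distortion $O(s\alpha\log\log n)$. For constant-size sketches, this is tight for all $\alpha$ from a sufficiently large constant up to $(\log n)^{1-\varepsilon}$. The same construction shows that sum-products do not preserve sketchability.

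The gap disappears for the hardest metrics. An $n$-point metric needs $\Omega(\frac{\log n}{\alpha})$ bits of one-way communication throughout the range of $\alpha$ if and only if it needs distortion $\Omega(\log n)$. Such metrics need not contain expanders: we construct one on which every probability measure has constant average distortion in $\ell_1$.

## 1 Introduction

In the distance estimation problem, Alice and Bob hold points $x$ and $y$ of a known metric space $\mathcal M$. They use shared randomness to distinguish $d(x,y)\le r$ from $d(x,y)>\alpha r$. The usual way to do this with $O(1)$ bits is to embed $\mathcal M$ into $\ell_1$ or, more generally, into squared-$\ell_2$, and then apply the sketch of [KOR00].

Andoni and Krauthgamer [AK08] asked whether an efficient sketch must in turn yield an embedding. We study the quantitative form of their question.

**Question:** *If an $n$-point metric has constant-size sketches with approximation $\alpha$, how large can its distortion in squared-$\ell_2$ be?*

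**A Partial Converse.** Write $(\ell_2)^p$ for Hilbert space with distance $\|x-y\|_2^p$. Theorem 4.1 of [AK08] turns $s$-bit sketches into an embedding into $(\ell_2)^p$ with distortion $(1+\varepsilon)\alpha$. The power is $p=(\frac{\log\Delta}{\varepsilon})^{O(s)}$, where $\Delta$ is the aspect ratio, and the embedding is asymmetric, meaning that the two players use different maps. The authors suspected that $p$ cannot be brought down to 2. They suggested that some metric in $(\ell_2)^{10}$ might have no constant-distortion embedding into squared-$\ell_2$ [AK08, Appendix A, Problem 3].

**The Hardest Metrics.** The same paper shows that $O(\frac{\log n}{\alpha})$ bits of one-way communication suffice for every $n$-point metric, and that expanders attain this bound. Expanders also attain the largest possible distortion, $\Theta(\log n)$ [Bou85, LLR95, AR98]. One may therefore ask whether these two kinds of extremality always coincide, and whether expanders are their only source.

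### 1.1 Our Results

Let $D(\mathcal M)$ be the least distortion of an embedding of $\mathcal M$ into squared-$\ell_2$. Table 1 summarizes our bounds on it.

Our main result is a lower bound. We construct explicit metrics on at most $n$ points that have sketches of constant size and constant approximation, and satisfy $D(\mathcal M)=\Omega(\log\log n)$. They embed with constant distortion into $(\ell_2)^p$ for every fixed $p>2$. This confirms the suspicion of [AK08], with any power above 2 in place of 10. A second step extends the bound to $\Omega(\alpha\log\frac{\log n}{\alpha})$ for sketches with approximation $O(\alpha)$. Both bounds hold also for asymmetric embeddings. These results appear in Section 2.

We then show that the gap can be no larger. One-way protocols of size $s$ and approximation $\alpha$, at every threshold, imply
$$D(\mathcal M)=O\Big(\min\big\{s\alpha\log\log n,\ \ s\alpha\log 2\Delta,\ \ \sqrt{s\alpha\log n}\big\}\Big).$$
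Hence the worst distortion of a metric with constant-size $\alpha$-approximate sketches is $\Theta_\varepsilon(\alpha\log\log n)$ whenever $C\le\alpha\le(\log n)^{1-\varepsilon}$, where $C$ is an absolute constant.

Combining the two arguments, we find metrics with constant-size, constant-approximation sketches whose $k$-fold sum-product needs $\Omega(\frac{\log k}{\alpha})$ bits of one-way communication. So no generic product protocol, such as those of [AK08, Section 3.2], can be independent of $k$. See Section 3.

| | Setting | Distortion in squared-$\ell_2$ | Qualifications |
|---|---|---|---|
| here | $n$ points | $\Theta_\varepsilon(\alpha\log\log n)$ | worst case; $C\le\alpha\le(\log n)^{1-\varepsilon}$ |
| | aspect ratio $\Delta\ge2$ | $\Theta(\log\Delta)$ | worst case over finite metrics; $\alpha=C$ |
| | $n$ points | $O(\sqrt{\alpha\log n})$ | every $\alpha$ |
| known | $n$ points | $O(\log n)$ | no sketch needed [Bou85] |
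| | norms of dimension $k\ge 2$ | $O(\alpha\log k)$ | even into $\ell_1$ [AKR15] |

Table 1: Distortion of spaces that have constant-size sketches with approximation $\alpha$.

Finally, we turn to the hardest metrics. The square-root bound implies that maximal distortion and maximal one-way complexity are equivalent. Neither of them forces an expander. We construct a metric that needs $\Omega(\frac{\log n}{\alpha})$ bits even with interaction, although identifying its points in pairs gives a metric that embeds into $\ell_1$ with constant distortion. Its worst-case distortion in $\ell_1$ is $\Theta(\log n)$, while its average distortion is $O(1)$ under every measure. This is the largest possible separation between the two notions. See Section 4.

Appendix A lists the questions that remain open.

### 1.2 Earlier Work and Techniques

**Sketching versus embedding.** Andoni, Krauthgamer and Razenshteyn [AKR15] proved that sketchable norms embed into $\ell_{1-\varepsilon}$. They also embed them into $\ell_1$, at the cost of a factor logarithmic in the dimension. Khot and Naor [KN19] showed that the first statement fails for general metrics when $\varepsilon<1/2$. Their examples embed isometrically into squared-$\ell_2$, so they do not bear on our question. We know of no published super-constant lower bound for it.

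The passage from protocols to single-scale Hilbert maps through Hellinger distance follows [AJP10, AKR15]. Those papers use a product or linear structure, which we replace by entropy regularization. Our square-root bound glues scales according to local volume growth, an idea from [KLMN05, Lee05].

**Codes and metrics.** Quotients of the cube by codes were used for non-embeddability by Khot and Naor [KN06]. Gopalan, Vadhan and Zhou [GVZ14] showed that such a quotient embeds well into $\ell_1$ exactly when the code has a smooth tester with strong soundness. They also noted that weaker soundness corresponds to single-scale embeddings.

Our main construction uses this viewpoint. We place about $\log\log n$ polynomials of geometrically increasing degrees on the same set of coordinates. One consistency test handles all of them at once, but an embedding must pay separately for reading each one.

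**Hard metrics.** The metrics of distortion $\Omega(\log n)$ in [LLR95, AR98, KN06, NR09] come from expanders, possibly of unbounded degree, and are hard already on average. Arzhantseva and Tessera [AT15] constructed *relative expanders*, which contain no expanders and yet do not coarsely embed into Hilbert space. Our example in Section 4 uses the same type of obstruction, a spectral gap relative to a subgroup, and attains the extremal bounds.

### 1.3 Preliminaries

Metrics are finite and logarithms are base 2. As in [AK08], $\mathrm{DE}_{\mathcal M,r,\alpha}$ is the promise problem of distinguishing $d(x,y)\le r$ from $d(x,y)>\alpha r$. Protocols use public coins, have size $s\ge1$, and succeed with probability at least $2/3$. In a *one-way* protocol Alice sends one message to Bob. In a *sketching* protocol each player sends one message to a referee. We call $\mathcal M$ *$(s,\alpha)$-sketchable* if $\mathrm{DE}_{\mathcal M,r,\alpha}$ has a sketching protocol of size $s$ for every $r>0$.

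An *asymmetric embedding* into squared-$\ell_2$ with distortion $D$ is a pair of maps satisfying
$$d(x,y)\le\|\psi_1(x)-\psi_2(y)\|_2^2\le D\cdot d(x,y)\qquad\text{for all }x\ne y.$$
The quantity $D(\mathcal M)$ is the least such $D$ with $\psi_1=\psi_2$. Since $\ell_1$ embeds isometrically into squared-$\ell_2$, lower bounds on $D(\mathcal M)$ apply to $\ell_1$ too. Every $\mathcal M$ is $(O(1),2D(\mathcal M))$-sketchable [KOR00].

## 2 Sketchable Metrics with Large Distortion

We prove the following two theorems.

**Theorem 2.1.** *For every power of two $m\ge4$ there is a metric $\mathcal M_m$, with at most $2^{m^4}$ points and aspect ratio at most $3m$, such that:*

1. *$\mathcal M_m$ is $(8,O(1))$-sketchable, and embeds into $(\ell_2)^p$ with distortion $O_p(1)$ for every $p>2$;*
2. *$D(\mathcal M_m)\ge\frac1{12}\log m$, and asymmetric embeddings into squared-$\ell_2$ need distortion $\Omega(\log m)$.*

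**Theorem 2.2.** *There is a constant $c>0$ such that, for all $n$ and $1\le\alpha\le c\log n$, some $(8,O(\alpha))$-sketchable metric on at most $n$ points needs distortion $\Omega(\alpha\log\frac{\log n}{\alpha})$ in squared-$\ell_2$, even for asymmetric embeddings.*

Theorem 2.2 builds on Theorem 2.1, and we defer its proof to Appendix B.

### 2.1 Translation-Invariant Metrics

Let $G$ be a finite vector space over $\mathbb F_2$. A *functional* is an $\mathbb F_2$-linear map to $\mathbb F_2$. A *seminorm* is a subadditive function $\|\cdot\|:G\to[0,\infty)$ with $\|0\|=0$. It defines the metric $\|x-y\|$ on the quotient of $G$ by the null space $\{x:\|x\|=0\}$.

Call a seminorm *$K$-testable* if for every $r>0$ there is a random subspace $G_r$ such that, for all $x$,
$$\Pr[x\notin G_r]\le K\|x\|/r,\qquad\text{and}\qquad \|x\|\ge r\ \Longrightarrow\ \Pr[x\in G_r]\le 1/10 .$$
We use four simple facts about this notion.

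- On a direct sum, the number of nonzero blocks is 3-testable. Sample each block independently with probability $\min\{1,3/r\}$, and require the sampled blocks to vanish.
- Scaling a seminorm, or composing it with a linear map, preserves $K$.
- A sum of three $K$-testable seminorms is $3K$-testable. Intersect their subspaces for threshold $r/3$.
- If $N$ is $K$-testable and $N/a\le\|\cdot\|\le bN$, then $\|\cdot\|$ is $abK$-testable. Use the subspace of $N$ for threshold $r/b$.

**Lemma 2.3.** *The metric of a $K$-testable seminorm is $(8,10K)$-sketchable. It embeds into $(\ell_2)^p$ with distortion $O_{K,p}(1)$ for every $p>2$.*

*Proof.* Each $G_r$ contains the null space almost surely. For threshold $r$, each player sends a shared random 4-bit hash of the coset of their point modulo $G_{10Kr}$. The referee answers "close" if the hashes agree. The error probability is at most $\frac1{10}+\frac1{16}$.

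For the embedding we sum over scales, as in [Ass83]. Let $\theta=2/p<1$, and consider $\sum_{r\in2^{\mathbb Z}}r^\theta\Pr[x-y\notin G_r]$. This is a nonnegative combination of partition metrics, hence a squared Euclidean distance. With $d=\|x-y\|$, it is at least $0.9(d/2)^\theta$ and at most $\sum_r r^\theta\min\{1,Kd/r\}=O_{K,p}(d^\theta)$. Now raise it to the power $p/2$. $\square$

For lower bounds we use the Fourier method of [KN06].

**Lemma 2.4.** *Suppose $\|x-y\|$ is a metric on $G$. Let $e\in G$ be random, with $\|e\|\le1$ always. Let nonzero vectors $w_j$ and weights $\beta_j\ge0$ satisfy*
$$\sum_{j:\chi(w_j)=1}\beta_j\le\Pr[\chi(e)=1]\qquad\text{for every functional }\chi .$$
*Then for every $\psi:G\to\ell_2$, with $x$ uniform in $G$,*
$$\sum_j\beta_j\,\mathbb E\|\psi(x)-\psi(x+w_j)\|_2^2\le\mathbb E\|\psi(x)-\psi(x+e)\|_2^2. \tag{1}$$
*In particular $D(G)\ge\sum_j\beta_j\|w_j\|$. Suppose in addition that each value of $e$ lies in a subspace of size at least 4 and diameter at most 1. Then asymmetric embeddings need distortion at least $\frac1{26}\sum_j\beta_j\|w_j\|$.*

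*Proof.* By Parseval, $\mathbb E\|\psi(x)-\psi(x+v)\|_2^2=4\sum_{\chi:\chi(v)=1}\|\hat\psi(\chi)\|_2^2$ for every $v$. This gives (1) and the bound on $D(G)$.

Now let $\psi_1,\psi_2$ have distortion $D$. Take distinct $x,y,z$ in a coset of one of the given subspaces. Passing through $\psi_2(z)$ gives $\|\psi_1(x)-\psi_1(y)\|_2\le2\sqrt D$. Passing through $\psi_1(y)$ then gives $\|\psi_1(x)-\psi_2(x)\|_2\le3\sqrt D$, for every $x$. Hence
$$\|w_j\|\le2\|\psi_1(x)-\psi_1(x+w_j)\|_2^2+18D.$$
Averaging the hypothesis over $\chi$ shows $\sum_j\beta_j\le1$. So (1), applied to $\psi_1$, yields $\sum_j\beta_j\|w_j\|\le8D+18D$. $\square$

### 2.2 Proof of Theorem 2.1

**The metric.** Let $\mathbb F$ be the field with $2m$ elements. Fix $S\subseteq\mathbb F\setminus\{0\}$ of size $m$, and let $Q=\{1,2,4,\dots,m/2\}$. Let $V$ be the space of tuples $f=(f^q)_{q\in Q}$, where $f^q\in\mathbb F[X_1,X_2,X_3]$ has degree less than $q$ in each variable.

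A *plane* is one of the $3m$ sets $\{X_i=a\}$ with $i\in\{1,2,3\}$ and $a\in S$. A *table* $T$ assigns to each plane $P$ a tuple $(T_P^q)_{q\in Q}$. Here $T^q_P$ is a polynomial in the two free variables of $P$, of degree less than $q$ in each. The tables form an $\mathbb F_2$-space $\mathcal T$ of dimension
$$3m\log(2m)\sum_{q\in Q}q^2\le m^4.$$
Let $|T|$ be the number of planes whose tuple is nonzero.

We identify $f\in V$ with the table of its restrictions. A nonzero $f$ vanishes on fewer than $m/2$ planes in each direction, so
$$|f|>m\qquad\text{for all }f\in V\setminus\{0\}. \tag{2}$$
Let $h(f)=\max\{m/q: f^q(0,0,0)\ne0\}$, with $h(f)=0$ if there is no such $q$. Define
$$\|T\|_0=\min_{f\in V}\big(|T-f|+h(f)\big).$$
Since $h$ is subadditive, this is a seminorm. Its null space is $V_0=\{f\in V:h(f)=0\}$, and its nonzero values lie in $[1,3m]$. We set $\mathcal M_m=\mathcal T/V_0$.

Let $w_q\in V$ have the constant 1 as its $q$-th component, and zeros elsewhere. Then
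$$\|w_q\|_0=m/q. \tag{3}$$
Indeed, $f=w_q$ has cost $m/q$, and every other $f$ costs more than $m$ by (2).

**Consistency of tables.** Two non-parallel planes *conflict* in $T$ if their tuples have different restrictions to the common line. Let $\kappa(T)$ be the number of conflicting pairs, divided by $m$. Then $\kappa(T+f)=\kappa(T)$ for $f\in V$, and $\kappa(T)\le2|T|$. Moreover $\kappa$ is 3-testable, since $m\kappa(T)$ counts the nonzero blocks of a linear image of $T$.

The next lemma is the plane-consistency argument of [RS97, BS06, Vid15]. What matters for us is that its constant does not depend on $|Q|$.

**Lemma 2.5.** *For every table $T$ there is $f\in V$ with $|T-f|\le48\kappa(T)$.*

*Proof.* Call a plane *heavy* if it is in more than $m/4$ conflicts, and *light* otherwise. At most $8\kappa(T)$ planes are heavy. If $8\kappa(T)>m/2$, take $f=0$. Otherwise every direction has at least $m/2$ light planes.

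Suppose $P$ and $P'$ conflict. For some $q$, their polynomials differ at more than $m/2$ points of $P\cap P'\cap S^3$. The third plane through such a point conflicts with $P$ or with $P'$, so one of these two is heavy. Thus no two light planes conflict.

For each $q$, choose $q$ light planes in direction 1, and let $f^q$ interpolate their $q$-th polynomials in the variable $X_1$. A light plane in direction 2 or 3 agrees with $f^q$ on $q$ parallel lines, and hence identically. Any light plane in direction 1 then agrees with $f^q$ on its intersections with $q$ light planes in direction 2, and hence identically. So $T-f$ vanishes on all light planes. $\square$

**Sketching protocol.** By Lemma 2.3, it suffices to show that $\|\cdot\|_0$ is $O(1)$-testable.

Define a random linear map $L_q:\mathcal T\to\mathbb F$ as follows. Choose $q$ distinct elements $a\in S$ uniformly at random. Interpolate the values $T^q_{\{X_1=a\}}(0,0)$ by a polynomial in $a$ of degree less than $q$, and evaluate it at $a=0$. For $f\in V$ and $E\in\mathcal T$ we have
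$$L_q(f)=f^q(0,0,0),\qquad\Pr[L_q(E)\ne0]\le q|E|/m .$$
Given $r$, call $q$ *active* if $m/q\ge r/2$. The active values satisfy $\sum q/m\le4/r$. Let $G_r$ be the intersection of the test subspace of $\kappa$ at threshold $r/1000$ with the kernels of all active $L_q$.

For the first condition of testability, write $T=f+E$ with $|E|+h(f)=\|T\|_0$. We may assume $\|T\|_0<r/2$, as otherwise the condition is trivial. Then $L_q(f)=0$ for all active $q$, so
$$\Pr[T\notin G_r]\le\frac{3000\,\kappa(E)}{r}+\frac{4|E|}{r}\le\frac{6004\,\|T\|_0}{r}.$$

For the second condition, suppose $\|T\|_0\ge r$. If $\kappa(T)\ge r/1000$, the test for $\kappa$ suffices. Otherwise Lemma 2.5 gives $T=f+E$ with $|E|<r/20$. Then $h(f)\ge r/2$, so $L_q(f)\ne0$ for some active $q$. Now $T\in G_r$ forces $L_q(E)\neq0$, which has probability at most $\frac2r\cdot\frac r{20}=\frac1{10}$.

**Lower bound.** For a functional $\theta$ on $V$, let $\mathrm{wt}(\theta)$ be the least size of a set of planes such that $\theta(f)=0$ whenever $f$ vanishes on all of them. This quantity is subadditive in $\theta$.

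Suppose that $\theta$ vanishes on $V_0$ and $\theta(w_q)=1$. We claim that $\mathrm{wt}(\theta)\ge q$. Given fewer than $q$ planes, let $g\in V$ have $q$-th component $\prod(1-X_i/a)$, the product being over the given planes $\{X_i=a\}$. Let its other components be zero. Then $g$ vanishes on these planes. But $g-w_q\in V_0$, so $\theta(g)=1$. This proves the claim.

Since $Q$ consists of powers of two, it follows that
$$\sum_{q:\theta(w_q)=1}q\le2\,\mathrm{wt}(\theta)\qquad\text{whenever }\theta\text{ vanishes on }V_0. \tag{4}$$

Let $e$ be the table that has a uniformly random tuple on one uniformly random plane, and zeros elsewhere. A functional $\chi$ on $\mathcal T$ is a sum of $3m$ functionals, one for each plane. At least $\mathrm{wt}(\chi|_V)$ of them are nonzero, so
$$\Pr[\chi(e)=1]\ge\frac{\mathrm{wt}(\chi|_V)}{6m}. \tag{5}$$
By (4) and (5), Lemma 2.4 applies to $\mathcal M_m$ with $\beta_q=q/(12m)$. Using (3),
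$$D(\mathcal M_m)\ge\sum_{q\in Q}\frac q{12m}\cdot\frac mq=\frac{\log m}{12}.$$
Finally, the tables supported on a fixed plane form a subspace of size at least 4 and diameter at most 1. It injects into $\mathcal M_m$ by (2), so the asymmetric bound applies as well. $\square$

## 3 Embeddings from Protocols

We now prove the matching upper bound.

**Theorem 3.1.** *Let $\mathcal M$ have $n\ge4$ points and aspect ratio $\Delta$. Suppose that $\mathrm{DE}_{\mathcal M,r,\alpha}$ has a one-way protocol of size $s$ for every $r>0$. Then*
$$D(\mathcal M)=O\Big(\min\big\{s\alpha\log\log n,\ \ s\alpha\log2\Delta,\ \ \sqrt{s\alpha\log n}\big\}\Big).$$

A two-way protocol of size $s$ can be simulated by a one-way protocol of size $2^{O(s)}$. For constant size, the theorem therefore holds in all three models.

### 3.1 A Map for One Scale

The key step is a map whose squared distances grow at most linearly, and at most quadratically at short range.

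**Lemma 3.2.** *Let $\mathcal M$ have $n\geq2$ points, and suppose $\mathrm{DE}_{\mathcal M,r,\alpha}$ has a one-way protocol of size $s$. Then there is a map $f_r$ from $\mathcal M$ to the unit sphere of $\ell_2$ such that, for all $x,y$ and $d=d(x,y)$,*
$$\|f_r(x)-f_r(y)\|_2^2\le\frac{40sd}{r}\cdot\min\Big\{1,\frac{20d\ln n}{r}\Big\},$$
*and $\|f_r(x)-f_r(y)\|_2^2\ge\frac1{16}$ whenever $d>(\alpha+1)r$.*

*Proof.* Since $\mathcal M$ is finite, we may assume that the public randomness $\omega$ takes finitely many values. For a distribution $\mu$ on $\mathcal M$, let $P_\mu$ be the joint law of $\omega$ and Alice's message when her input is drawn from $\mu$. Let $\mathrm{Ent}$ denote entropy in nats. Then $\mathrm{Ent}(\omega)\le\mathrm{Ent}(P_\mu)\le\mathrm{Ent}(\omega)+s$.

Set $\lambda=40s/r$ and $\eta=s/\ln n$. Let $\mu_x$ minimize the strictly convex function
$$F_x(\mu)=\lambda\,\mathbb E_{z\sim\mu}d(x,z)-\mathrm{Ent}(P_\mu)-\eta\,\mathrm{Ent}(\mu).$$
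Write $P_x=P_{\mu_x}$, and define $f_r(x)=\sqrt{P_x}$ coordinatewise.

**Far pairs.** Comparing $\mu_x$ with the point mass at $x$ gives $\lambda\,\mathbb E_{\mu_x}d(x,z)\le s+\eta\ln n=2s$. By Markov's inequality, $\mu_x$ has mass at least $19/20$ on the ball $B(x,r)$.

Let $d>(\alpha+1)r$, and consider the event that Bob, holding $x$, answers "close". Its probability is at least $19/30$ under $P_x$ and at most $11/30$ under $P_y$. The total variation distance between $P_x$ and $P_y$ thus exceeds $1/4$. That distance is at most $\|\sqrt{P_x}-\sqrt{P_y}\|_2$.

**All pairs.** The distribution $\mu_x$ has full support. Indeed, mixing in mass $\varepsilon$ at a new point raises $\mathrm{Ent}(\mu)$ by order $\varepsilon\ln\frac1\varepsilon$, while the other terms of $F_x$ rise by $O(\varepsilon)$ by convexity. Hence the gradient of $F_x$ along the simplex vanishes at $\mu_x$. Relative entropy is the Bregman divergence of $-\mathrm{Ent}$, so for every $\nu$,
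$$F_x(\nu)-F_x(\mu_x)=\mathrm{KL}(P_\nu\|P_x)+\eta\,\mathrm{KL}(\nu\|\mu_x).$$
Take $\nu=\mu_y$, and add the same identity with $x$ and $y$ exchanged. The entropy terms on the left cancel. Let $\tau=\|\mu_x-\mu_y\|_1$. By Pinsker's inequality and the bound $\mathrm{KL}(P\|P')\ge\|\sqrt P-\sqrt{P'}\|_2^2$,
$$2\|f_r(x)-f_r(y)\|_2^2+\eta\tau^2\le\lambda\sum_z\big(d(x,z)-d(y,z)\big)\big(\mu_y(z)-\mu_x(z)\big)\le\lambda d\tau .$$
It follows that $\tau\le\min\{2,\lambda d/\eta\}$ and $\|f_r(x)-f_r(y)\|_2^2\le\lambda d\tau/2$. Substituting $\lambda$ and $\eta$ gives the stated bound. $\square$

*Proof of Theorem 3.1.* Concatenate the maps $\sqrt{\alpha r}\,f_r$ for $r\in2^{\mathbb Z}$, each translated to vanish at a fixed base point. Consider a pair at distance $d>0$. The scale with $\frac d{4\alpha}\le r<\frac d{2\alpha}$ contributes at least $d/64$ to its squared distance. For the upper bound, split the scales into three ranges.

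- The scales $r\le d$ contribute at most $\sum_{r\le d}4\alpha r\le8\alpha d$.
- The $O(\log\log n)$ scales with $d<r\le d\ln n$ contribute at most $40s\alpha d$ each.
- The scales $r>d\ln n$ contribute at most $\sum_r800s\alpha d^2\ln n/r\le1600s\alpha d$.

This proves the first bound. For the second, keep only the $O(\log2\Delta)$ scales that serve as the lower bound for some pair. Each contributes at most $40s\alpha d$. The third bound is proved in Appendix C. $\square$

### 3.2 Products of Metrics

The sum-product $\bigoplus^k\mathcal M$ is the set $\mathcal M^k$ with distance $\sum_id(x_i,y_i)$. Taking products moves all the scales of Section 2 to a single threshold.

**Theorem 3.3.** *Let $k\ge4$ be a power of two, and let $\mathcal M_k$ be the $(8,O(1))$-sketchable metric of Theorem 2.1. For every $\alpha\ge1$ and $r=\frac{k\log k}{3\alpha}$, one-way protocols for $\mathrm{DE}_{\bigoplus^k\mathcal M_k,r,\alpha}$ have size $\Omega(\frac{\log k}{\alpha})$.*

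*Proof.* We use the notation of Section 2.2 with $m=k$. Let $W\in\bigoplus^k\mathcal M_k$ have $w_q$ in exactly $q$ coordinates for each $q\in Q$, and zero in the one remaining coordinate. By (3), its cyclic shifts $W_1,\dots,W_k$ have norm $k\log k>(\alpha+1)r$. Let $e'$ be the random table $e$, placed in a uniformly random coordinate.

Every coordinate equals $w_q$ in exactly $q$ of the shifts. So for each functional $\chi=(\chi_1,\dots,\chi_k)$, inequalities (4) and (5) give
$$|\{j:\chi(W_j)=1\}|\le\sum_i\ \sum_{q:\chi_i(w_q)=1}q\le12k\sum_i\Pr[\chi_i(e)=1]=12k^2\Pr[\chi(e')=1].$$
Apply (1) with $\beta_j=1/(12k^2)$ to the map $f_r$ of Lemma 3.2. We obtain $\frac1{12k}\cdot\frac1{16}\le\frac{40s}r$, as required. $\square$

## 4 Metrics with the Largest Communication Complexity

Call a family of $n$-point metrics, with $n\to\infty$, *extremal* for a protocol type if there is $c>0$ with the following property. For every $1\le\alpha\le c\log n$, some threshold $r$ requires at least $\frac{c\log n}{\alpha}$ bits.

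**Corollary 4.1.** *For such a family the following are equivalent: (i) $D(\mathcal M)=\Omega(\log n)$; (ii) it is extremal for one-way protocols; (iii) it is extremal for sketching.*

*Proof.* Under (i), the third bound of Theorem 3.1 gives $s\alpha=\Omega(\log n)$, which is (ii). Clearly (ii) implies (iii). Finally, approximation $2D(\mathcal M)$ is achieved with $O(1)$ bits. Under (iii), therefore, either $2D(\mathcal M)>c\log n$ or $\frac{c\log n}{2D(\mathcal M)}=O(1)$. Both cases give (i). $\square$

Problem 4 of [AK08] asks about the implication from (iii) to (i), which is the easy one. The content of the corollary is its converse. We next show that expanders do not account for this class.

**Theorem 4.2.** *For infinitely many $n$ there is an $n$-point graph metric $\mathcal M$ with the following properties.*

1. *The family is extremal even for two-way protocols, and $D(\mathcal M)=\Omega(\log n)$.*
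2. *There is an isometric involution $x\mapsto\bar x$ whose quotient metric $d'(x,y)=\min\{d(x,y),d(x,\bar y)\}$ embeds into a Hamming cube with distortion $O(1)$.*
3. *For every distribution $\mu$ on $\mathcal M$ there is a 1-Lipschitz map $F:\mathcal M\to\ell_1$ such that, for independent $x,y\sim\mu$,*
$$\mathbb E\|F(x)-F(y)\|_1\ge\Omega(1)\cdot\mathbb E\,d(x,y).$$

Property 3 rules out expanders. Take any map into $\mathcal M$ from a regular graph with normalized spectral gap $\gamma$, and let $\mu$ be the image of the uniform distribution. Apply the graph's Poincaré inequality for $\ell_1$ to $F$. It shows that the average distance between the images of two vertices is $O(1/\gamma)$ times the average over edges.

We need the existence of good locally testable codes. Here $|\cdot|$ and $\mathrm{dist}$ denote Hamming weight and distance.

**Lemma 4.3** ([PK22, Theorem 1]; also [DELLM22])**.** *There are constants $\rho,\delta,a,a'>0$ such that, for infinitely many $m$, some binary matrix $H$ with $m$ columns has the following properties. Its kernel $Z$ has dimension at least $\rho m$ and minimum distance at least $\delta m$, and for all $x\in\mathbb F_2^m$,*
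$$a\cdot\mathrm{dist}(x,Z)\le|Hx|\le a'\cdot\mathrm{dist}(x,Z).$$

The left inequality is local testability. The right one holds because the columns of $H$ have bounded weight.

*Proof of Theorem 4.2.* Fix $\gamma\in(0,\frac12)$ whose binary entropy is less than $\rho$. Then fewer than $2^{\rho m}$ vectors have weight below $\gamma m$. So there is a functional $\varphi$ on $Z$ such that every $v\in\mathbb F_2^m$ with $\langle v,\cdot\rangle=\varphi$ on $Z$ has $|v|\ge\gamma m$. In particular $\varphi\ne0$.

Let $\mathcal M=\mathbb F_2^m/\ker\varphi$, with the quotient Hamming metric. By the Singleton bound, $\delta m\le\log n\le m$. Fix $w\in Z$ with $\varphi(w)=1$, and set $\bar x=x+w$. Then $d(x,\bar x)\ge\delta m$ and $d'(x,y)=\mathrm{dist}(x-y,Z)$. The map $x\mapsto Hx$ proves property 2.

**Lower bounds.** Let $e$ have a uniformly random bit in one uniformly random coordinate, and zeros elsewhere. A functional $\chi=\langle v,\cdot\rangle$ on $\mathcal M$ with $\chi(w)=1$ agrees with $\varphi$ on $Z$, so $|v|\ge\gamma m$. Lemma 2.4 with $\beta=\gamma/2$ gives $D(\mathcal M)\ge\gamma\delta m/2$.

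For communication we adapt the random-walk argument of [AK08, Theorem 2.2]. Let $r=\lfloor\delta m/(3\alpha)\rfloor$, which is positive for $\alpha\le c\log n$ with $c$ small. Let $x$ be uniform, and let $\xi$ be a sum of $r$ independent copies of $e$. The pair $(x,x+\xi)$ is always at distance at most $r$. The pair $(x,x+\xi+w)$ is always at distance at least $\delta m-r>\alpha r$.

The probabilities of a rectangle $A\times B$ under these two distributions differ by
$$\Big|\,2\sum_{\chi=\langle v,\cdot\rangle:\ \chi(w)=1}\widehat{1_A}(\chi)\,\widehat{1_B}(\chi)\,\big(1-\tfrac{|v|}m\big)^r\Big|\le2(1-\gamma)^r,$$
where we used Cauchy–Schwarz and Parseval. Once its coins are fixed, a protocol of size $s$ accepts on a disjoint union of at most $2^{s+1}$ rectangles. Hence $\frac13\le2^{s+2}(1-\gamma)^r$, and $s\ge\gamma r-4$. This is $\Omega(\frac{\log n}\alpha)$ when $c$ is small enough.

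**Average distortion.** Let $R=\mathbb E\,d(x,y)$ and $R'=\mathbb E\,d'(x,y)$. Choose $x_0$ with $\mathbb E_y\,d'(x_0,y)\le R'$, and let $g(x)=d(x_0,x)$. Write $x^*$ for whichever of $x_0,\bar x_0$ is nearer to $x$. Then $|g(x^*)-g(y^*)|=d(x^*,y^*)$, so
$$|g(x)-g(y)|\ge d(x,y)-2d(x,x^*)-2d(y,y^*).$$
Taking expectations gives $\mathbb E|g(x)-g(y)|\ge R-4R'$.

View $Hx$ as a real 0/1 vector, and set $F(x)=\frac12(Hx/a',\,g(x))$. This map is 1-Lipschitz, and
$$\mathbb E\|F(x)-F(y)\|_1\ge\tfrac12\max\big\{\tfrac a{a'}R',\ R-4R'\big\}\ge\tfrac a{10a'}R.\qquad\square$$

**Nearest neighbor search.** Efficient protocols yield nearest neighbor data structures [AK08, Lemma D.1]. Our example shows how badly the converse can fail: despite its maximal communication complexity, a constant-approximation query costs only one Hamming query and two distance evaluations.

For each data point $p$, store the data point $p'$ nearest to $\bar p$. Let the query $x$ be at distance $t$ from the dataset. By property 2, a constant-approximation Hamming query finds $p$ with $d'(x,p)\le Kt$, where $K=O(1)$. If $d(x,p)>Kt$, then $d(x,\bar p)\le Kt$, and so $d(x,p')\le(2K+1)t$. It thus suffices to return the nearer of $p$ and $p'$.

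## References

[AJP10] A. Andoni, T. S. Jayram, and M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. *SODA*, 2010.

[AK08] A. Andoni and R. Krauthgamer. Distance estimation protocols for general metrics. Manuscript, 2008.

[AKR15] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015. arXiv:1411.2577.

[AR98] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.*, 27, 1998.

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.

[AT15] G. Arzhantseva and R. Tessera. Relative expanders. *Geom. Funct. Anal.*, 25, 2015.

[Bou85] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

[BS06] E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures Algorithms*, 28, 2006.

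[DELLM22] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022.

[GVZ14] P. Gopalan, S. Vadhan, and Y. Zhou. Locally testable codes and Cayley graphs. *ITCS*, 2014. arXiv:1308.5158.

[KLMN05] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.*, 15, 2005.

[KN06] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

[KN19] S. Khot and A. Naor. The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics. *SODA*, 2019. arXiv:1810.04321.

[KOR00] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30, 2000.

[Lee05] J. R. Lee. On distance scales, embeddings, and efficient relaxations of the cut cone. *SODA*, 2005.

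[LLR95] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[MN07] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 9, 2007.

[NR09] I. Newman and Y. Rabinovich. Hard metrics from Cayley graphs of abelian groups. *Theory of Computing*, 5, 2009.

[PK22] P. Panteleev and G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022. arXiv:2111.03654.

[Rao99] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.

[RS97] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

[Vid15] M. Viderman. A combination of testability and decodability by tensor products. *Random Structures Algorithms*, 46, 2015.

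## A Open Problems and Discussion

1. *What is the worst distortion for constant-size sketches when $\alpha=(\log n)^{1-o(1)}$?*

   Our bounds are $\Omega(\alpha\log\frac{\log n}\alpha)$ and $O(\min\{\alpha\log\log n,\sqrt{\alpha\log n}\})$. They meet again at $\alpha=\Theta(\log n)$, but not throughout this range.

2. *Does Theorem 3.1 hold for two-way protocols, with the same dependence on $s$?*

   If so, Corollary 4.1 would extend to two-way protocols.

3. *Does distortion $\Omega(\log n)$ in $\ell_1$ imply extremal communication complexity?*

   By Corollary 4.1, for one-way protocols this asks whether it implies distortion $\Omega(\log n)$ in squared-$\ell_2$.

## B Proofs from Section 2

*Proof of Theorem 2.2.* We may assume that $\alpha$ is an integer. We keep the notation of Section 2.2 and choose $m$ at the end. The plan is to spread each $w_q$ over many tables, making it $\Omega(\alpha)$ times longer while keeping its weight $\beta_q$ within a constant factor. Set
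$$b=m^4,\qquad t=6000\alpha b,\qquad k=40bt.$$

**Two random choices.** First, there is a matrix $B\in\mathbb F_2^{t\times k}$ whose columns have weight at most 4, and in which every $\alpha$ columns are linearly independent. To see this, let each column be a sum of four independent uniformly random unit vectors. If $j$ given columns sum to zero, their $4j$ unit vectors can be matched into equal pairs. This has probability at most $(4j/t)^{2j}$. The failure probability is therefore at most
$$\sum_{j=1}^{\alpha}\binom kj\Big(\frac{4j}t\Big)^{2j}\le\sum_{j=1}^\alpha\Big(\frac{48kj}{t^2}\Big)^j\le\sum_{j\ge1}0.32^j<1 .$$

Second, there is $\sigma\in\mathbb F_2^k$ outside the row space of $B$ such that, for all functionals $\theta,\xi_1,\dots,\xi_t$ on $V$,
$$\sum_{i=1}^k\mathrm{wt}\Big(\sigma_i\theta+\sum_jB_{ji}\xi_j\Big)\ge\frac k8\,\mathrm{wt}(\theta). \tag{6}$$
Choose $\sigma$ uniformly, and fix the functionals. By subadditivity, for each $i$ at least one value of $\sigma_i$ makes the $i$-th term at least $\mathrm{wt}(\theta)/2$. By Hoeffding's inequality, at least $k/4$ terms are this large, except with probability $\exp(-k/8)$. There are at most $2^{b(t+1)}\le2^{k/20}$ choices of functionals. Also, $\sigma$ lies in the row space with probability at most $2^{t-k}$. A union bound gives the required $\sigma$.

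**The metric.** For $T=(T_1,\dots,T_k)\in\mathcal T^k$, write
$$|T|=\sum_i|T_i|,\qquad BT=\Big(\sum_iB_{ji}T_i\Big)_{j\le t}\in\mathcal T^t,\qquad\sigma T=\sum_i\sigma_iT_i\in\mathcal T.$$
Define two seminorms by
$$N(T)=\sum_i\kappa(T_i)+|BT|+\|\sigma T\|_0,\qquad\|T\|=\min_{E\in\mathcal T^k}\big(|E|+\alpha N(T-E)\big).$$
Each of the three terms of $N$ is $O(1)$-testable, so $N$ is too. We have $N(T)\le(2+4+1)|T|$, and therefore $N/7\le\|\cdot\|\le\alpha N$. Thus $\|\cdot\|$ is $O(\alpha)$-testable. By Lemma 2.5, its null space is
$$Z_0=\{f\in V^k: Bf=0,\ \sigma f\in V_0\}.$$
By Lemma 2.3, the metric $\mathcal M=\mathcal T^k/Z_0$ is $(8,O(\alpha))$-sketchable.

**Long vectors.** Since $\sigma$ is outside the row space, there is $z\in\mathbb F_2^k$ with $Bz=0$ and $\langle\sigma,z\rangle=1$. Let $u_q=(z_iw_q)_{i\le k}\in V^k$, so that $Bu_q=0$ and $\sigma u_q=w_q$. With $R=m/q$, we claim that
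$$\|u_q\|\ge\alpha R/300. \tag{7}$$

Suppose not. Then some $E$ has $|E|<\alpha R/300$ and $N(u_q-E)<R/300$. In particular, both $\sum_i\kappa(E_i)$ and $|BE|$ are less than $R/300$. By Lemma 2.5, we can write $E=f+E'$ with $f\in V^k$ and $|E'|\le48R/300$.

Now $|Bf|\le|BE|+4|E'|<m$, so $Bf=0$ by (2). Also $|f|\le|E|+|E'|<\alpha m$, so by (2) fewer than $\alpha$ components of $f$ are nonzero. The corresponding columns of $B$ are independent, which forces $f=0$. Hence $E=E'$, and
$$N(u_q-E)\ge\|w_q-\sigma E'\|_0\ge R-48R/300.$$
This contradiction proves (7).

**Lower bound.** Let $\chi$ be a functional on $\mathcal T^k$ that vanishes on $Z_0$. Its restriction to $V^k$ factors through the map $f\mapsto(Bf,\ \sigma f\bmod V_0)$. So it has the form
$$f\mapsto\theta(\sigma f)+\sum_j\xi_j\big((Bf)_j\big),$$
where $\theta$ vanishes on $V_0$. The $i$-th component of this restriction is $\sigma_i\theta+\sum_jB_{ji}\xi_j$, and $\chi(u_q)=\theta(w_q)$.

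Let $e'$ be the random table $e$, placed in a uniformly random component. By (5), (6) and (4),
$$\Pr[\chi(e')=1]\ge\frac{\mathrm{wt}(\theta)}{48m}\ge\sum_{q:\chi(u_q)=1}\frac q{96m}.$$
Lemma 2.4 and (7) now give
$$D(\mathcal M)\ge\sum_{q\in Q}\frac q{96m}\cdot\frac{\alpha m}{300q}=\Omega(\alpha\log m).$$
The elements supported on one plane of one component form a subspace of size at least 4 and diameter at most 1. It injects into $\mathcal M$ by (2), since $Z_0\subseteq V^k$. So the asymmetric bound holds too.

Finally, $\log|\mathcal M|\le bk=240000\,\alpha m^{12}$. Let $m$ be the largest power of two for which this is at most $\log n$. If $c$ is small enough, then $m\ge4$ and $\log m=\Omega(\log\frac{\log n}\alpha)$. $\square$

## C Proofs from Section 3

We use the following partition lemma.

**Lemma C.1** ([MN07, Lemma 3.1])**.** *For every finite metric and $R>0$, there is a random partition $P$ into clusters of diameter at most $R$ such that, for all $x$ and $0<t<R/8$,*
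$$\Pr[B(x,t)\subseteq P(x)]\ge\Big(\frac{|B(x,R/8)|}{|B(x,R)|}\Big)^{16t/R}.$$
*Here $P(x)$ is the cluster containing $x$.*

*Completion of the proof of Theorem 3.1.* Let $L=\sqrt{s\alpha\ln n}\ge1$. For $R\in2^{\mathbb Z}$, define the set of points of fast growth,
$$X_R=\{x:|B(x,R)|>\exp(L)\cdot|B(x,R/8)|\}.$$
We use the protocol near $X_R$, and the random partition for the remaining points. Throughout, $d=d(x,y)$.

**Fast growth.** Let $f$ be the map of Lemma 3.2 for $r=R/(2\alpha)$. Its squared distances are at most $80s\alpha d/R$, and at least $1/16$ when $d>R$. Set
$$\phi_R(x)=\max\{0,\ 1-16\,d(x,X_R)/R\},\qquad g_R(x)=\phi_R(x)f(x),$$
with $\phi_R=0$ if $X_R$ is empty. Since $f$ takes unit values and $|\phi_R(x)-\phi_R(y)|\le\min\{1,16d/R\}$,
$$\|g_R(x)-g_R(y)\|_2^2\le2\|f(x)-f(y)\|_2^2+2|\phi_R(x)-\phi_R(y)|^2\le192\,s\alpha d/R .$$

If $\phi_R(x)>0$, then $x$ is within $R/16$ of $X_R$, so $|B(x,2R)|>\exp(L)\,|B(x,R/16)|$. For fixed $x$, the sum of $\ln\frac{|B(x,2R)|}{|B(x,R/16)|}$ over all $R\in2^{\mathbb Z}$ telescopes to $5\ln n$. Hence $g_R(x)\ne0$ for at most $5\ln n/L$ scales, and
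$$\sum_RR\,\|g_R(x)-g_R(y)\|_2^2\le\frac{10\ln n}L\cdot192\,s\alpha d=O(Ld).$$

Now suppose $x\in X_R$ and $d>R$. Then $g_R(x)=f(x)$ is a unit vector, so
$$\|g_R(x)-g_R(y)\|_2\ge1-\phi_R(y)=\|f(y)-g_R(y)\|_2.$$
The triangle inequality gives $\|f(x)-f(y)\|_2\le2\|g_R(x)-g_R(y)\|_2$. Thus $\|g_R(x)-g_R(y)\|_2^2\ge1/64$.

**Slow growth.** We use the map of [Rao99]. Draw $P$ from Lemma C.1, and give its clusters independent random signs $\epsilon$. With $t=R/(16L)$, let
$$h_R(x)=\epsilon_{P(x)}\cdot\min\{1,\ d(x,\mathcal M\setminus P(x))/t\}.$$
We view this random variable as a vector in $L_2$. Always $|h_R(x)-h_R(y)|\le\min\{2,2d/t\}$, so
$$\sum_RR\,\|h_R(x)-h_R(y)\|_2^2\le\sum_R4R\min\{1,(16Ld/R)^2\}=O(Ld).$$

Suppose $x\notin X_R$ and $d>R$. Then $x$ and $y$ lie in different clusters. By Lemma C.1, $|h_R(x)|=1$ with probability at least $\exp(-1)$. The signs are independent, so $\|h_R(x)-h_R(y)\|_2^2\ge\exp(-1)$.

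**The embedding.** Concatenate $\sqrt R\,g_R$ and $\sqrt R\,h_R$ over all $R$, each translated to vanish at a fixed base point. The squared distance between $x$ and $y$ is $O(Ld)$. The scale with $d/2\le R<d$ contributes at least $d/128$, whether or not $x\in X_R$. Hence $D(\mathcal M)=O(L)=O(\sqrt{s\alpha\log n})$. $\square$
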